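# A Quadratic Limit on Quantum Enhanced Privacy for Computing Functions of Distributed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiebe and Kumar used entanglement to let $N$ participants cluster their data while hiding each of them from an unbounded adversary. Here we ask how much any protocol could gain in their threat model. Suppose that contributing a classical record changes the adversary's view by at most $\delta$ in trace distance, and put $T=N\delta$. We show that any function computed by such a quantum protocol can be computed classically, given unlimited time, from the records of $O(T^2)$ random participants. The same holds for Euclidean estimates, with a factor of $6$ lost in accuracy. The result allows any number of rounds, quantum memory and records of any size, and the exponent $2$ is optimal even against interactive classical protocols. We also simulate the entire output distribution to constant total variation error. If participants are memoryless and leakage is added over their visits, $O(\kappa T^2)$ random records suffice, and some protocols need this many. Here $\kappa$ is the smaller of the number of possible records and the rank of the operation performed by a participant who abstains. With memory we obtain $O(\kappa^2T^4)$ records, and $O(T^2)$ when that rank is one.

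## I. Introduction

Much of the data used in machine learning belongs to people who have no reason to trust whoever analyzes it. The local model of privacy [3] addresses this by requiring each participant to be protected even if everyone else colludes. The price is accuracy, and it is natural to hope that quantum communication can lower it.

Wiebe and Kumar [1], building on quantum voting [2], gave evidence that it can. In their protocol for $k$-means clustering, each participant slightly rotates one qubit of a GHZ state. The rotations add coherently, so a mean over $N$ participants is learned to accuracy $\epsilon$ while the trace distance leaked about each of them is $O(1/N\epsilon)$. The obvious classical protocol asks $O(1/\epsilon^2)$ random participants for their data and leaks $O(1/N\epsilon^2)$. The gain is quadratic, but averaging is a very simple use of a quantum network. Query algorithms can beat their classical counterparts exponentially [10], and one might expect a more elaborate protocol to do the same for privacy.

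Later work has examined other corners of the subject. Angrisani and Kashefi [5] relate locally private measurements of quantum data to quantum statistical queries. Nam et al. [6] and Yoshida [7] quantify the benefit of encoding a classical record in a quantum state under pure differential privacy. Spencer et al. [8] give privacy–accuracy tradeoffs for several GHZ protocols that estimate averages. Alabi and Khabiboulline [9] find a large two-party advantage when the parties must send the prescribed messages. We know of no bound that covers every function and every interactive quantum protocol in the threat model of [1].

Our aim is to give such a bound. We show that a quantum protocol with leakage $\delta$ that computes a function can be replaced by a one-round classical poll with leakage $O(N\delta^2)$. The gain found in [1] is therefore the largest possible for any function. We then turn to sampling and search, where there is no unique answer. There a second parameter appears, and we determine the worst-case poll size for memoryless protocols up to a constant factor at fixed error. Finally, we give the matching examples and the consequences for clustering.

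Our estimator is of the kind used by Aaronson and Ambainis [10] and Bravyi et al. [11] to simulate query algorithms. There the sample size grows as a power of the input length, whereas privacy removes that dependence here. The square has the same origin as in Campbell's randomized Hamiltonian simulation [12], which treats a product of small unitaries. Writing a family of channels as a classical mixture is a standard tool in metrology [13]. The work here lies in handling arbitrary noisy, interleaved participants using nothing but their privacy guarantee.

## II. Private Protocols with an Untrusted Experimenter

We keep the adversary of [1] and drop all restrictions on what the protocol does.

**Threat Model 1.** *Each of $N$ participants holds a record $x_j$ from a finite set $\mathcal X$. An experimenter exchanges finitely many finite-dimensional quantum messages with them on a fixed schedule, and then announces an output $m$ from a finite set. Participants may have private quantum memory, and their visits may be interleaved in any way. All communication, shared randomness and shared entanglement pass through the experimenter. A participant may abstain, written $x_j=\bot$, and then follows a prescribed behavior that does not depend on the record. The adversary targets one participant and controls all other parties. It is computationally unbounded and may deviate arbitrarily from the protocol.*

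**Definition 1.** *A protocol has **leakage** at most $\delta$ if, for every participant $j$, record $x\in\mathcal X$ and adversary, the probability that the adversary outputs $1$ differs by at most $\delta$ between $x_j=x$ and $x_j=\bot$. We call $T=N\delta$ its **exposure**.*

Equivalently, the adversary guesses whether $j$ took part with probability at most $(1+\delta)/2$, which is the quantity bounded in [1]. Classically this is total variation privacy [4]. If a protocol only promises that any two records are indistinguishable, we can let one fixed record play the role of $\bot$. We assume $\delta>0$ throughout, and write $p_x$ for the output distribution of an honest run on $x\in\mathcal X^N$.

The classical protocols that we construct are as simple as possible.

**Definition 2.** *In a **poll of size $s$**, each participant independently announces their record with probability $q=\min(1,s/N)$ and otherwise stays silent. Abstainers are silent. The experimenter then performs an arbitrary classical computation.*

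A poll of size $s$ has exposure at most $s$. It can also supply each participant with several independent coins whose heads probabilities sum to at most $s/N$, so that the record is known whenever a coin shows heads. Indeed, if $q'\le q$ is the probability of at least one head, keep each volunteer with probability $q'/q$ and draw their coins conditioned on a head. Give everyone else tails. In particular, one poll can emulate several independent polls of the same total size.

The whole multi-round behavior of participant $j$ on record $x$ is described by a Choi operator $J_{j,x}$, called a *strategy* or comb [14, 15]. We use three facts from [14], which are reviewed in [16].

* **(F1)** The strategies for given message spaces are the positive semidefinite operators in a certain affine subspace. They all have the same trace, and a multiple of the identity is among them. For a single visit they are the Choi operators of channels.
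* **(F2)** An experimenter or adversary is described by positive semidefinite operators $W_m$, and outputs $m$ against strategy $C$ with probability $\mathrm{Tr}(W_mC)$.
* **(F3)** If $Q\succeq0$ and $\mathrm{Tr}(QC)\le1$ for every strategy $C$, then some adversary outputs $1$ with probability $\mathrm{Tr}(QC)$ against every $C$.

The participants together form a single strategy, namely the tensor product of their own. So for the honest experimenter

$$p_x(m)=\mathrm{Tr}\Big(W_m\bigotimes_{j}J_{j,x_j}\Big),\tag{1}$$

and the right side remains a probability distribution when the factors are replaced by any strategies.

Privacy enters through the following lemma. It is a case of Gutoski's duality for the strategy norm [16], and we include the short proof.

**Lemma 3.** *If the leakage is at most $\delta$, then for each $j$ and $x$ there are strategies $C^\pm_{j,x}$ with $J_{j,x}-J_{j,\bot}=\delta(C^+_{j,x}-C^-_{j,x})$.*

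*Proof.* Put $\Delta=J_{j,x}-J_{j,\bot}$. Let $C$ range over strategies and $Q$ over density operators. By the minimax theorem,

$$\max_C\lambda_{\min}(\delta C-\Delta)=\min_Q\Big[\delta\max_C\mathrm{Tr}(QC)-\mathrm{Tr}(Q\Delta)\Big].$$

By (F1) the inner maximum is positive. By (F3), dividing $Q$ by it gives an adversary, so the bracket is nonnegative. Hence $\delta C^+\succeq\Delta$ for some strategy $C^+$. The operator $C^-=C^+-\Delta/\delta$ is positive semidefinite and is an affine combination of strategies, so it is a strategy. ∎

## III. Estimation by Polling

The idea behind the simulation is to treat every silent participant as an abstainer and to exaggerate the effect of every volunteer by a factor $1/q$. The exaggerated participants are not physical, but they can still be substituted into (1), and the result is unbiased. The variance looks dangerous, since expanding (1) about the run in which everyone abstains gives terms of total size up to $e^{2T}$. We expand about the true run instead.

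**Lemma 4.** *Consider a protocol with exposure at most $T$. From a poll of size $s$ one can compute real numbers $Y(m)$ such that, for every input $x$ and every map $\phi$ from outputs to the unit ball of a real Hilbert space,*

$$\mathbb E\,\Big\|\sum_m\big(Y(m)-p_x(m)\big)\phi(m)\Big\|^2\le e^{4T^2/s}-1.$$

*Proof.* Let $b_j\in\{0,1\}$ indicate whether $j$ volunteers, and put $\Delta_j=J_{j,x_j}-J_{j,\bot}$. Define

$$Y(m)=\mathrm{Tr}\Big(W_m\bigotimes_j\Big[J_{j,\bot}+\frac{b_j}{q}\Delta_j\Big]\Big).\tag{2}$$

This depends only on the announced records. The $j$th factor equals $J_{j,x_j}+\xi_j\Delta_j$, where the $\xi_j=b_j/q-1$ are independent with mean zero and variance $(1-q)/q\le N/s$. Multiplying out gives

$$\sum_mY(m)\phi(m)=\sum_{S\subseteq[N]}v_S\prod_{j\in S}\xi_j,\qquad v_S=\sum_m\phi(m)\,\mathrm{Tr}\Big(W_m\bigotimes_{j\in S}\Delta_j\otimes\bigotimes_{j\notin S}J_{j,x_j}\Big).$$

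Here $v_\emptyset=\sum_mp_x(m)\phi(m)$. By Lemma 3, $v_S$ is $\delta^{|S|}$ times a signed sum of $2^{|S|}$ vectors. Each of these is the mean of $\phi$ in a run where all participants use valid strategies, so it has norm at most $1$. Thus $\|v_S\|\le(2\delta)^{|S|}$.

The products $\prod_{j\in S}\xi_j$ are orthogonal for distinct $S$. The mean squared error is therefore at most

$$\sum_{S\ne\emptyset}\Big(\frac{4\delta^2N}{s}\Big)^{|S|}=\Big(1+\frac{4\delta^2N}{s}\Big)^N-1\le e^{4T^2/s}-1.\qquad∎$$

The bound does not involve the number of rounds, records or outputs. This gives our first main result.

**Theorem 5.** *Consider any quantum protocol with exposure at most $T$ under Threat Model 1. Let $f$ be a function on a set $\mathcal D\subseteq\mathcal X^N$, and let $0<\eta\le1$. In each case below, the hypothesis is to hold with probability at least $2/3$ for every $x\in\mathcal D$. The conclusion then holds with probability at least $1-\eta$ for every $x\in\mathcal D$.*

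1. *If the protocol outputs $f(x)$, then so does a poll of size $80T^2/\eta$.*
2. *If the protocol outputs a point of $\mathbb R^n$ within Euclidean distance $\epsilon>0$ of $f(x)$, then a poll of size $420T^2/\eta$ outputs a point within $6\epsilon$.*
3. *If the protocol outputs a point of an arbitrary metric space within $\epsilon$ of $f(x)$, then a poll of size $O(T^2/\eta+T^3)$ outputs a point within $3\epsilon$.*

*Proof.* (1) Take the $\phi(m)$ to be orthonormal, and output the $m$ that maximizes $Y(m)$. The correct answer leads every other by at least $1/3$ under $p_x$, so an error requires $\|Y-p_x\|_2^2\ge1/18$. By Markov's inequality this has probability at most $18(e^{\eta/20}-1)\le\eta$.

(2) We use the Gaussian kernel embedding [17]. There are unit vectors $\phi(z)$, for $z\in\mathbb R^n$, with $\langle\phi(z),\phi(z')\rangle=e^{-\|z-z'\|^2/8\epsilon^2}$. Put

$$g(z)=\sum_mp_x(m)\langle\phi(z),\phi(m)\rangle,$$

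and define $\hat g$ in the same way with $Y$ in place of $p_x$. We have $g(f(x))\ge\frac23e^{-1/8}>0.588$. If $\|z-f(x)\|>6\epsilon$, then $g(z)\le\frac13+\frac23e^{-25/8}<0.363$.

By Lemma 4 and Cauchy–Schwarz, $\sup_z|\hat g(z)-g(z)|\le0.1$ except with probability $100(e^{\eta/105}-1)\le\eta$. In that event some $z$ has $\hat g(z)>0.47$, and any such $z$ is a valid answer.

(3) We first produce candidates and then test them. Let $B$ be the set of outputs within $\epsilon$ of $f(x)$. Apply Lemma 4 with $\phi$ the indicator of $B$. A poll of size $600T^2/\eta$ gives $Y(B)\ge1/2$ except with probability $36(e^{\eta/150}-1)\le\eta/4$.

Define $\bar Y$ by replacing $\Delta_j$ in (2) with $\delta(C^+_{j,x_j}+C^-_{j,x_j})$. Multiplying out shows that $\bar Y(m)\ge|Y(m)|$. The total mass of $\bar Y$ is $\prod_j(1+2\delta b_j/q)$, whose mean is at most $e^{2T}$. So the mass is at most $4e^{2T}/\eta$ except with probability $\eta/4$. Draw $L=\lceil8e^{2T}\eta^{-1}\ln(4/\eta)\rceil$ candidates independently from the normalized $\bar Y$. Except with a further probability $\eta/4$, one of them lies in $B$.

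For a candidate $c$, let $B_c$ be the set of outputs within $2\epsilon$ of $c$. If $c\in B$, then $p_x(B_c)\ge2/3$. If $c$ is farther than $3\epsilon$ from $f(x)$, then $p_x(B_c)\le1/3$. A fresh poll of size $600T^2$ tells these cases apart with error at most $1/4$, by comparing its $Y(B_c)$ with $1/2$. A majority vote over $O(\log(L/\eta))$ such polls is correct for all candidates at once, except with probability $\eta/4$. We output any candidate that passes. The total size is $O(T^2/\eta+T^3)$. ∎

Let $T_{\rm Q}(f)$ and $T_{\rm C}(f)$ be the infima of the exposures with which $f$ can be computed, with probability $2/3$, by quantum and classical protocols. Taking $\eta=1/3$ gives

$$T_{\rm Q}(f)\le T_{\rm C}(f)\le240\,T_{\rm Q}(f)^2$$

for every partial function $f$. No analogue of the exponential separations of query complexity exists in this model.

Several caveats delimit the result.

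1. It concerns information only. Evaluating (2) may take exponential time.
2. The poll is private in the sense of Definition 1. Volunteers are exposed completely, so it does not satisfy pure differential privacy.
3. The bound is informative only when $\delta\ll N^{-1/2}$. This is unavoidable, since Theorem 8 gives a function with quantum leakage $O(N^{-1/2})$ and classical leakage $\Omega(1)$.
4. Lemma 3 needs privacy against adversaries who deviate from the protocol. The theorem does not apply to guarantees against honest parties, such as the main result of [9].

## IV. Sampling and Search

Many learning tasks have no unique answer. A protocol might return any good clustering, or a sample from a generative model. To cover all such tasks we must reproduce $p_x$ in total variation distance. Lemma 4 does not do this, because $Y$ can have large negative entries. We need a simulation that preserves positivity, and its cost depends on how the participants operate.

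**Definition 6.** *A protocol is **memoryless with budget $\delta$** if participants keep nothing but their records between visits, each visit $v$ taken alone has leakage at most $\delta_v$, and the $\delta_v$ sum to at most $\delta$ for each participant.*

*The **width** of a protocol is $\kappa=\max_j\min(|\mathcal X|,\operatorname{rank}J_{j,\bot})$. For a memoryless protocol we instead take the maximum over single visits, using the Kraus rank of the abstainer's channel at that visit.*

A budget bounds the leakage, by changing one visit at a time, and the two notions agree if each participant is visited once. The rank is one whenever abstainers just hand back what they receive. The protocol of [1] has this form if its broadcast centroids are treated as a control register.

**Theorem 7.** *Let $0<\eta\le1$ and $T=N\delta$. In each of the following cases, a poll of the stated size has an output distribution within total variation distance $\eta$ of $p_x$ for every $x\in\mathcal X^N$.*

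1. *For a memoryless protocol with budget $\delta$ and width $\kappa$, size $5\kappa T^2/\eta$ suffices.*
2. *For any protocol with leakage at most $\delta$ in which every $J_{j,\bot}$ has rank one, size $5T^2/\eta$ suffices.*
3. *For any protocol with leakage at most $\delta$ and width $\kappa$, size $200\kappa^2T^4/\eta^4$ suffices.*

The proof is given in the Appendix. We would like to say that a participant usually does something independent of the record, and only rarely consults it. Taken literally this is false: two distinct unitary channels have no nonzero completely positive map below both, however close they are. We show that it becomes true after a much smaller perturbation. For any $0<\gamma\le1$, changing the participant's behavior with probability $\gamma\delta$ produces a common part that fails with probability only $O(\kappa\delta/\gamma)$. We can afford $\gamma\approx1/T$, which leaves $O(\kappa T^2)$ participants whose records are needed.

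## V. Optimality and Consequences for Clustering

We now show that the square and the width both belong in these bounds. The first example is the one-dimensional core of the protocol of [1]. Its classical lower bound uses the familiar product structure of transcripts, as in [21, 22]. The second example shows that part 1 of Theorem 7 is tight in $\kappa$ and $T$ simultaneously.

**Theorem 8.**

1. *Let $7\le T\le\sqrt N/26$. There is a partial function on $\{0,1\}^N$ that a quantum protocol of exposure at most $T$ computes with error below $0.04$, visiting each participant once. Every classical protocol that computes it with probability $2/3$, however interactive, has exposure at least $T^2/100$.*
2. *Let $\kappa\ge2$ be an integer, $T\ge32$ and $\kappa T^2\le25N$. There is a quantum protocol of width $\kappa$ and exposure at most $T$, visiting each participant once, that no poll of size at most $\kappa T^2/2500$ simulates within total variation distance $1/6$ on all inputs.*

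*Proof.* Both protocols pass one qubit, prepared in $|+\rangle$, through all participants. Write $U_\theta=\mathrm{diag}(1,e^{i\theta})$. An adversary can distinguish $U_\theta$ from the identity with advantage at most $\theta/2$.

(1) Put $\epsilon=\pi/2T$, so that $\epsilon\le1/4$ and $N\epsilon^2\ge1600$. The task is to decide whether the mean of the bits is within $\epsilon/8$ of $1/2$ or of $1/2+\epsilon$.

Participant $j$ applies $U_{\theta x_j}$ with $\theta=2T/N$, and abstainers do nothing. The exposure is at most $T$. After the experimenter subtracts the phase $\theta N/2$, the remaining phase is within $\pi/8$ of $0$ or of $\pi$. Measuring in the basis $|\pm\rangle$ errs with probability at most $\sin^2(\pi/16)<0.04$.

Now take a classical protocol with leakage $\delta'$. Let $P$ and $P'$ be the distributions of its transcript, including the experimenter's coins, when the bits are independent with mean $1/2$ and $1/2+\epsilon$ respectively. By Chebyshev's inequality, the intended promise fails with probability at most $16/N\epsilon^2\le0.01$. So $P$ and $P'$ are at distance at least $0.32$, and Pinsker's inequality gives $D(P\|P')\ge0.2048$.

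On input $x$, the probability of a transcript $t$ has the form $c(t)\prod_ju_j(t,x_j)$. Put

$$a_j(t)=\frac{u_j(t,1)-u_j(t,0)}{u_j(t,1)+u_j(t,0)}\in[-1,1].$$

Then $P'/P=\prod_j(1+2\epsilon a_j)$. Fixing $x_j$ to $1$ or $0$ in $P$ gives the distributions $(1\pm a_j)P$. Hence $\mathbb E_Pa_j=0$. The distance between these two distributions is $\mathbb E_P|a_j|$, which privacy bounds by $2\delta'$. Since $-\ln(1+z)\le-z+z^2$ for $|z|\le1/2$,

$$D(P\|P')\le4\epsilon^2\sum_j\mathbb E_Pa_j^2\le8\epsilon^2N\delta'.$$

It follows that $N\delta'\ge0.0256/\epsilon^2>T^2/100$.

(2) Let $|\mathcal X|=\kappa$, $n=\kappa T^2/25$ and $\lambda=50/T<\pi/2$. Every participant, including an abstainer, announces a label $y_j$. With probability $n/N$ the label is uniform in $\mathcal X$, and otherwise it is blank. The participant applies $U_\lambda$ if $y_j=x_j$ and does nothing otherwise. The leakage is at most $(n/N\kappa)(\lambda/2)=T/N$, and the width is $\kappa$.

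The experimenter outputs the labels $y$ and the result $z=\pm1$ of measuring in the basis $|\pm\rangle$. If $h$ is the number of $j$ with $y_j=x_j$, then $\mathbb E[z\mid x,y]=\cos\lambda h$.

Choose $x$ uniformly at random. Among any $w$ participants with fixed nonblank labels, the number $h_w$ of matches is binomial with parameters $w$ and $1/\kappa$. For $|\theta|\le\pi$,

$$\big|\mathbb E\,e^{i\theta h_w}\big|=\Big(1-\frac2\kappa\Big(1-\frac1\kappa\Big)(1-\cos\theta)\Big)^{w/2}\le e^{-w\theta^2/\pi^2\kappa}.\tag{3}$$

Define $g(x,y,z)=z\cos\lambda h$ if at least $n/2$ labels are nonblank, and $g=0$ otherwise.

In the quantum protocol, at least $n/2$ labels are nonblank with probability at least $1-4/n>0.95$. Writing $\cos^2\lambda h=(1+\cos2\lambda h)/2$ and applying (3) with $\theta=2\lambda$ and $w\ge n/2$ gives $\mathbb Eg\ge0.47$.

A poll of size at most $n/100$ has at most $n/4$ volunteers, except with probability $0.04$. Condition on such a set of volunteers, on their records and on the output $(y,z)$. The other records are still independent and uniform. If at least $n/2$ labels are nonblank, then at least $n/4$ of them belong to silent participants. So (3) bounds the conditional mean of $g$ by $e^{-25/\pi^2}<0.08$. Hence $\mathbb Eg\le0.12$ for the poll.

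Since $|g|\le1$, the two output distributions are at distance at least $0.175>1/6$ for some $x$. ∎

For clustering, the target $f(x)$ may be the result of one $k$-means update, the result of many updates, or any other specified list of centroids. Accuracy in [1] is measured in the infinity norm.

**Corollary 9.** *Suppose that a quantum protocol of exposure at most $T$ returns an ordered list of $k$ centroids in $\mathbb R^d$ within $\epsilon$ of $f(x)$ in the infinity norm, with probability at least $2/3$. Then a poll of size $O(T^2\log(2kd))$ returns them within $6\epsilon$ with probability at least $2/3$.*

*Proof.* Apply part 2 of Theorem 5 to each coordinate with $\eta=1/4$. Use the same $O(\log(2kd))$ independent polls for all coordinates, take medians, and apply a union bound. ∎

Read in the other direction, Theorem 5 turns any lower bound $s$ on the poll size needed for a function into a lower bound $\Omega(\sqrt s/N)$ on quantum leakage. Such bounds can be much stronger than those that apply to a trusted curator.

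For example, let $M$ be even and divide $N$. Suppose that the records in $\{1,\ldots,M\}$ are spread equally over either all $M$ values or some $M/2$ of them, and that we wish to count these clusters. The two cases are at Hamming distance at least $N/2$. A curator who answers "$M/2$" with probability $\max(0,1-2r/N)$, where $r$ is the Hamming distance to that case, is always right and has exposure at most $2$. A poll of size $o(\sqrt M)$ sees no repeated value with high probability, and so fails on randomly relabeled and reordered inputs. Every quantum protocol under Threat Model 1 therefore has exposure $\Omega(M^{1/4})$.

## VI. Conclusion

We have shown that, against the adversary of Wiebe and Kumar, quantum communication reduces the exposure needed to compute a function by at most a square root. Their GHZ construction already achieves this, so no choice of function or protocol gives a larger exponent. For memoryless protocols with an additive budget, the entire output distribution can be reproduced to constant error from $O(\kappa T^2)$ random records, and this cannot be improved in general.

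Three questions remain open. We do not know whether the cubic bound for general metrics, or the quartic bound for sampling with memory, can be made quadratic. Also, our lower bound involving $\kappa$ applies only to polls, and a more elaborate classical protocol might avoid that factor. For tasks with a unique answer, or an answer specified up to a distance, a superpolynomial advantage in exposure is now excluded, apart from the constant loss in accuracy. If one exists at all, it must involve a sampling or search task, a large set of possible records, and abstainers whose behavior has high rank.

## Appendix A: Proof of Theorem 7 and Common Parts of Nearby Strategies

We begin with a statement about matrices. The construction is a regularized version of the parallel sum of Anderson and Duffin [18], in the spirit of the smoothing lemma of Datta and Renner [19]. The dependence on the rank comes from the Kiefer–Wolfowitz argument for optimal designs [20].

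**Lemma 10.** *Let $J\neq0$ and $J_x,P_x,R_x$, for $x\in\mathcal X$, be positive semidefinite matrices with $J_x=J+P_x-R_x$. Let $\gamma>0$ and $\kappa\ge\min(|\mathcal X|,\operatorname{rank}J)$. Then there are a matrix $\tau$ and a probability distribution $\pi$ on $\mathcal X$ such that*

$$0\preceq\tau\preceq J,\qquad\tau\preceq J_x+\gamma R_x\ \text{ for all }x,\qquad J-\tau\preceq\frac{2\kappa}{\gamma}\sum_x\pi_x(P_x+R_x).$$

*Proof.* Write $J=KK^\dagger$, where $K$ has $r=\operatorname{rank}J$ columns. Put $H_x=J+P_x=J_x+R_x$, and take inverses of $H_x$ on its support. That support contains the ranges of $K$, $J_x$, $P_x$ and $R_x$. Define

$$U_x=J_x^{1/2}H_x^{-1}K,\qquad V_x=R_x^{1/2}H_x^{-1}K,\qquad Q_x=V_x^\dagger V_x.$$

Since $J_x+R_x=H_x$ and $KK^\dagger\preceq H_x$,

$$K=J_x^{1/2}U_x+R_x^{1/2}V_x,\qquad U_x^\dagger U_x+Q_x=K^\dagger H_x^{-1}K\preceq I.\tag{4}$$

Next we show that $Q_x$ is small when viewed through $K$. The matrix $Z_x=P_x^{1/2}H_x^{-1}R_x^{1/2}$ is a product of two contractions, because $P_x,R_x\preceq H_x$. Moreover,

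$$KV_x^\dagger=(H_x-P_x)H_x^{-1}R_x^{1/2}=R_x^{1/2}-P_x^{1/2}Z_x.$$

Using $(a-b)(a-b)^\dagger\preceq2aa^\dagger+2bb^\dagger$, we obtain

$$KQ_xK^\dagger\preceq2(P_x+R_x).\tag{5}$$

We now choose $\pi$ so that $\bar Q=\sum_x\pi_xQ_x$ satisfies $Q_x\preceq\kappa\bar Q$ for every $x$. If $\kappa\ge|\mathcal X|$, the uniform distribution works. Otherwise $\kappa\ge r$. Restrict to the span of the ranges of the $Q_x$, which has dimension $r'\le r$. If $r'=0$, any $\pi$ works. If not, let $\pi$ maximize $\log\det\bar Q$ on this span. Differentiating along $(1-t)\bar Q+tQ_x$ at $t=0$ gives $\mathrm{Tr}(\bar Q^{-1}Q_x)\le r'$, and hence $Q_x\preceq r'\bar Q$.

Finally, put

$$F=(I+\kappa\bar Q/\gamma)^{-1},\qquad\tau=KFK^\dagger.$$

We have $0\preceq F\preceq I$ and $I-F\preceq\kappa\bar Q/\gamma$. Together with (5), these give the first and third claims.

For the second, use (4) to write $K=E_xG_x$ with

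$$E_x=\begin{pmatrix}J_x^{1/2}&(\gamma R_x)^{1/2}\end{pmatrix},\qquad G_x=\begin{pmatrix}U_x\\V_x/\sqrt\gamma\end{pmatrix}.$$

Then $G_x^\dagger G_x\preceq I+Q_x/\gamma\preceq F^{-1}$, so $G_xFG_x^\dagger\preceq I$. Therefore $\tau\preceq E_xE_x^\dagger=J_x+\gamma R_x$. ∎

We apply this to one participant, or to one visit, and drop the index $j$.

**Lemma 11.** *Let $J_\bot$ and $J_x$, for $x\in\mathcal X$, be strategies with leakage at most $\delta$. Let $\kappa\ge\min(|\mathcal X|,\operatorname{rank}J_\bot)$, $0<\gamma\le1$ and $\ell=5\kappa\delta/\gamma$. Then there are strategies $\tilde J_x$ and $C_x$, and an operator $A$ independent of $x$, such that*

$$0\preceq A\preceq J_\bot,\qquad0\preceq D_x:=\tilde J_x-A\preceq\ell\,C_x.$$

*Moreover, $\tilde J_x$ is a mixture of strategies that gives weight at least $1-\gamma\delta$ to $J_x$.*

*Proof.* Take $C_x^\pm$ from Lemma 3, and apply Lemma 10 with $J=J_\bot$, $P_x=\delta C_x^+$ and $R_x=\delta C_x^-$. Put

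$$\tilde J_x=\frac{J_x+\gamma\delta C_x^-}{1+\gamma\delta},\qquad A=\frac{\tau}{1+\gamma\delta},\qquad\bar C=\frac12\sum_x\pi_x(C_x^++C_x^-).$$

The second claim of Lemma 10 gives $D_x\succeq0$. The third gives

$$(1+\gamma\delta)D_x=(J_\bot-\tau)+\delta C_x^+-(1-\gamma)\delta C_x^-\preceq\frac{4\kappa\delta}{\gamma}\bar C+\delta C_x^+.$$

Since $\kappa/\gamma\ge1$, we may take $C_x=\frac45\bar C+\frac15C_x^+$. ∎

*Proof of Theorem 7.* If $T\le\eta$, we simulate the run in which everyone abstains. Changing one participant at a time shows that this is within $T$ of $p_x$. If the stated poll size $s$ is at least $N$, all records are known. So we assume that $T>\eta$ and $q=s/N<1$.

In each part we apply Lemma 11 to every participant, or to every visit with $\delta_v>0$. Let $\tilde p_x$ be the output distribution when each strategy is replaced by its $\tilde J$. By the last claim of the lemma and a union bound, $\tilde p_x$ is within $\gamma T$ of $p_x$.

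(1) Take $\gamma=\eta/T$, and apply the lemma to each visit $v$, with $\ell_v=5\kappa\delta_v/\gamma$. For each participant the $\ell_v$ sum to at most $q$. As explained after Definition 2, the poll supplies independent coins with heads probabilities $\ell_v$, and the record is known whenever a coin shows heads.

We sample $\tilde p_x$ exactly by tracking a classical description of the experimenter's state $\sigma$. At visit $v$, regard $A$ and $D_x$ as completely positive maps on the message register. Their sum is trace preserving, so

$$w:=\mathrm{Tr}\,D_x(\sigma)=1-\mathrm{Tr}\,A(\sigma)$$

can be computed without the record. Also $w\le\ell_v$, because $\ell_vC_x-D_x$ is completely positive.

If the coin for $v$ shows heads, then with probability $w/\ell_v$ we replace $\sigma$ by $D_x(\sigma)/w$. In all other cases we replace it by $A(\sigma)/(1-w)$. The coin is independent of $\sigma$, so the first update has probability $w$, and the mean of the new state is $(A+D_x)(\sigma)$. The experimenter's own operations, and visits with $\delta_v=0$, are applied directly. By linearity and induction, the final output has distribution $\tilde p_x$.

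(2) Take $\gamma=\eta/T$ and $\kappa=1$, so that $\ell=q$. Since $J_\bot$ has rank one, $A=tJ_\bot$ for some $t\ge0$. All strategies have the same trace, so $D_x\preceq qC_x$ gives $1-t\le q$. Therefore

$$B_x=\frac{\tilde J_x-(1-q)J_\bot}{q}$$

is positive semidefinite, and it is a strategy by (F1). Simulate the protocol with $B_{x_j}$ for each volunteer and $J_\bot$ for everyone else. Each participant's mean strategy is $\tilde J_{x_j}$, so the output has distribution $\tilde p_x$.

(3) Take $\gamma=\eta/2T$, so that $N\ell=10\kappa T^2/\eta$. With $b_j$ and $\xi_j$ as in Lemma 4, define

$$Y(m)=\mathrm{Tr}\Big(W_m\bigotimes_j\Big[A_j+\frac{b_j}{q}D_{j,x_j}\Big]\Big),\qquad Z=\sum_mY(m).$$

Every factor is positive semidefinite, so $Y\ge0$. The $j$th factor equals $\tilde J_{j,x_j}+\xi_jD_{j,x_j}$, so $\mathbb EY=\tilde p_x$. Multiplying out gives

$$Z=1+\sum_{S\ne\emptyset}Z_S\prod_{j\in S}\xi_j,$$

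where $0\le Z_S\le\ell^{|S|}$ because $0\preceq D_{j,x_j}\preceq\ell C_{j,x_j}$. By orthogonality,

$$\mathbb E(Z-1)^2\le(1+\ell^2/q)^N-1\le e^{N^2\ell^2/s}-1=e^{\eta^2/2}-1\le\eta^2.$$

The poll outputs a sample from $\nu=Y/Z$, or from an arbitrary distribution $\nu$ if $Z=0$. In either case $\|\nu-Y\|_1=|Z-1|$. So $\mathbb E\nu$ is within $\frac12\mathbb E|Z-1|\le\eta/2$ of $\tilde p_x$ in total variation distance, and hence within $\eta$ of $p_x$. ∎
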